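# The spectrum and the proposal cost of independent Metropolis-Hastings chains in series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We connect $L$ independent Metropolis-Hastings chains with arbitrary targets in series. The points that one chain rejects or abandons become the proposals of the next, and the product of the targets is stationary. For an atomless proposal distribution we determine the whole spectrum of the joint kernel operator, which in general is not normal. We then count proposals, assuming that the importance weights are bounded by $w^*$. The decisive quantity is the supremum $W$ of the sum of the weights, whereas separate chains pay for the sum of the suprema. Suppose that $W\to\infty$ with $w^*\log^2W=o(W)$, that proposals come in Poisson batches of suitable size, and that the chains are randomly ordered. Then $(1+o(1))W$ proposals take a stationary state to an asymptotically independent one, and $6W$ proposals bring any state close to stationarity. No invariant kernel that selects among its proposals can achieve the latter with fewer than $(1-o(1))W$. In a well specified Bayesian model satisfying compactness, continuity and moment conditions, the stationary cost is asymptotically one prior draw per posterior draw.

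Key words: Independent chain, Markov chain Monte Carlo, recycled proposals, spectrum, mixing time.

## 1 Introduction

Let $q$ be an atomless probability distribution on a standard Borel space $\Omega$. Let $\pi_1,\dots,\pi_L$ be distributions with densities $w_1,\dots,w_L$ with respect to $q$. These importance weights can be evaluated only up to constant factors. We want a draw from $\Pi=\pi_1\otimes\dots\otimes\pi_L$, using few draws from $q$. For example, $q$ may be a prior, each draw may require a run of an expensive simulator, and the $\pi_i$ may be the posteriors for $L$ data sets.

The usual method is to run one independent Metropolis-Hastings (IMH) chain for each target (Tierney (1994)). Put $w_i^*=\operatorname{ess\,sup}w_i$. After $n$ proposals, chain $i$ is at worst case total variation distance $(1-1/w_i^*)^n$ from its target (Wang (2022)). The total cost is therefore at least of order $\sum_iw_i^*$, as it is for rejection sampling. Offering the same proposals to every chain is cheaper, but makes the chains dependent.

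We study the following alternative. A *pool* is a finite list of points of $\Omega$. In an *exchange* between chain $i$, in state $x_i$, and a pool, each point $y$ of the pool receives the *priority* $w_i(y)/U_y$, where the $U_y$ are independent and uniform on $(0,1)$. If the largest priority exceeds $w_i(x_i)$, the point holding it changes places with $x_i$. Otherwise nothing happens. One iteration consists of three steps:

1. Draw a size $N$, and a pool of $N$ independent points from $q$.
2. Let chains $1,\dots,L$ in turn make an exchange with the pool.
3. Discard the pool.

We assume $0<EN<\infty$ and write $G(z)=Ez^N$. Let $P$ denote the resulting kernel on $\Omega^L$. It uses no normalizing constants and no bounds on the weights, and it leaves $\Pi$ invariant. If $N=1$, an exchange is an ordinary IMH step, and the loser is passed on to the next chain.

Define $h(w,u)=(1-w/u)_+$ for $0<u<\infty$, and extend it by continuity in $u$, so that $h(w,0)=I(w=0)$ and $h(w,\infty)=1$. This is the probability that a point of weight $w$ has priority at most $u$. Let $\mathcal W_i\subseteq[0,\infty)$ be the support of the law of $w_i$ under $\pi_i$, and put $\mathcal W_i^+=\mathcal W_i\cup\{\infty\}$. The set

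$$\Lambda=\Big\{\int\prod_{i=1}^Lh(w_i(y),u_i)\,q(dy):\ u_i\in\mathcal W_i^+\Big\}\tag{1}$$

is compact. Its elements are the probabilities that a proposal is rejected by every chain in a given subset, when these chains have current weights $u_i$. Finally, put

$$w^*=\max_iw_i^*,\qquad W=\operatorname*{ess\,sup}_y\sum_{i=1}^Lw_i(y).\tag{2}$$

Then $\max(L,w^*)\le W\le\sum_iw_i^*$, and the last two quantities can differ by a factor $L$.

In section 3 we prove that the spectrum of $P$ on $L^2(\Pi)$ is exactly $G(\Lambda)$. The weights may be unbounded, and no relation between the targets is assumed. Since $P$ is in general not normal, its spectrum does not determine the time needed to approach stationarity. Sections 4 to 6 treat that question for bounded weights. Section 4 shows that any invariant kernel selecting among its proposals needs about $W$ of them from its worst start. For Poisson pools, a random order of the chains and $W$ large compared with $w^*\log^2W$, we prove that $(1+o(1))W$ proposals suffice from a stationary start (theorem 2), and that $6W$ suffice from any start (theorem 3).

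The number $W$ has a simple meaning. If it were known, along with all the normalizing constants, we could give a proposal $y$ to target $i$ with probability $w_i(y)/W$. Each target would then receive exact draws at rate $1/W$. Theorem 2 says that the Metropolis-Hastings rule attains this rate without that knowledge. The saving concerns proposals only, since each pool must still be weighed by all $L$ chains.

For $L=N=1$ the eigenvalues on a finite space were found by Liu (1996), and the general spectrum by Gåsemyr (2006); see also Atchadé and Perron (2007). Theorem 1 contains Gåsemyr's theorem for atomless $q$, and its proof starts from his level sets and his partition of the range of $1/w$. Exact results for multiple-try samplers are given by Yang and Liu (2023) and Bertholom et al. (2026). All of these concern a single reversible chain. On finite spaces, triangular structure is a known source of real spectra for nonreversible chains (Ayyer et al. (2015)).

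The ingredients of the algorithm also have precedents. Holden et al. (2009) showed that the points discarded by a stationary IMH chain are independent of its current state, and used them for adaptation. Lemma 1 is a version of this fact, analogous to the output theorem of Burke (1956). The priorities are those of Ohlsson (1998) and Duffield et al. (2007), and were used for approximate rejection sampling by Shin et al. (2026). Jacob et al. (2011) share proposals between dependent chains with a common target, and Favaro and Teh (2013) reuse a pool of prior draws in a sampler for mixture models. To our knowledge, the spectrum for several targets and the bounds in terms of $W$ are new.

## 2 The case of a single exchange

Let $Q$ be the law of a fresh pool. The largest priority in an empty pool is taken to be $0$.

**Lemma 1** *An exchange with chain $i$ preserves $\pi_i\otimes Q$. Hence, if an iteration starts from $\Pi$, then after every exchange the state and the pool are independent, with laws $\Pi$ and $Q$.*

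Proof: Write $w=w_i$, and let the state and pool be $x$ and $(y_1,\dots,y_N)$. If $w(y_k)>0$, the inverse priority of $y_k$ is uniform on $(0,1/w(y_k))$. The probability that $y_k$ changes places with $x$ is therefore

$$p_k=w(y_k)\int_0^{1/\max\{w(x),w(y_k)\}}\prod_{j\ne k}(1-sw(y_j))_+\,ds.\tag{3}$$

If $w(y_k)=0$, then $p_k=0$. The product $w(x)p_k$ is symmetric in $x$ and $y_k$. This is detailed balance with respect to $w(x)q(dx)q(dy_1)\cdots q(dy_N)$. ∎

When the weights are bounded everywhere by $w^*$, we call a point of the pool *marked* if its priority exceeds $w^*$.

**Lemma 2** *The points are marked independently, $y$ with probability $w_i(y)/w^*$. Given the marks, if there is at least one, the chain moves to a uniformly chosen marked point, whatever its current state.*

Proof: Given the marks, the inverse priorities of the marked points are independent and uniform on $(0,1/w^*)$. Each of these priorities exceeds the current weight. ∎

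## 3 The spectrum in the general continuous case

Function spaces are complex, and $\operatorname{spr}$ denotes spectral radius. A small perturbation of a non-normal operator can change its spectrum greatly. We therefore work with the spectral radii of polynomials in the operator.

**Lemma 3** *Let $A$ be a bounded operator and $\Sigma\subset\mathbf R$ a nonempty compact set. If $\operatorname{spr}p(A)=\max_\Sigma|p|$ for every polynomial $p$, then the spectrum of $A$ is $\Sigma$.*

Proof: Let $\zeta\notin\Sigma$. Approximate $1/(z-\zeta)$ uniformly on $\Sigma$ by a polynomial $p_0$, so closely that $p(z)=1-(z-\zeta)p_0(z)$ satisfies $\max_\Sigma|p|<1=p(\zeta)$. By the spectral mapping theorem, $\zeta$ is not in the spectrum. The spectrum is thus a compact real subset of $\Sigma$. The same argument with the two sets interchanged gives equality. ∎

We use induction on $L$. Write the state as $(x,\xi)$, where $\xi$ belongs to the last chain, and put $w=w_L$, $\pi=\pi_L$ and $\mathcal H=L^2(\pi_1\otimes\dots\otimes\pi_{L-1})$. Let $X'$ be the new state of the first $L-1$ chains, and let $R$ be the pool they pass on. Neither depends on $\xi$.

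For a measurable function $g$ on $\Omega$ with $|g|\le1$, let $\bar g$ denote the product of $g$ over a list of points. Define an operator on $\mathcal H$ by

$$A[g]f(x)=E_x\big(\bar g(R)f(X')\big).$$

By Jensen's inequality and the independence in lemma 1,

$$\|A[g]\|\le1,\qquad\|A[g]-A[g']\|^2\le E_Q|\bar g(R)-\bar g'(R)|^2.\tag{4}$$

Put $A_u=A[h(w(\cdot),u)]$. By (4) and dominated convergence, $u\mapsto A_u$ is norm continuous on $[0,\infty]$. Note that $A_\infty$ is the kernel operator of the first $L-1$ chains.

**Lemma 4** *For every polynomial $p$,*

$$\operatorname{spr}p(P)=\sup\{\operatorname{spr}p(A_u):u\in\mathcal W_L^+\}.$$

*If $w_L$ is bounded, the operator induced by $P$ on $L^2(\Pi)/\mathcal H$ has spectral radius at most $\sup\{\operatorname{spr}A_u:u\in\mathcal W_L\}$.*

Proof: Let $\rho$ be the largest priority that the last chain finds in $R$, and let $Y$ be its holder. Then $A_uf(x)=E_x(I(\rho\le u)f(X'))$ and

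$$Pf(x,\xi)=E_x\big(I(\rho\le w(\xi))f(X',\xi)+I(\rho>w(\xi))f(X',Y)\big).\tag{5}$$

Put $w_*=\min\mathcal W_L$ and choose $w_*<a_1<\dots<a_r=\infty$. Let $B_0=\emptyset$, $B_k=\{w\le a_k\}$ and $C_k=B_k\setminus B_{k-1}$. Let $F_k$ be the closed subspace of functions in $L^2(\Pi)$ that do not depend on $\xi$ for $\xi\in B_k$. Thus

$$L^2(\Pi)=F_0\supseteq F_1\supseteq\dots\supseteq F_r=\mathcal H.$$

Each $F_k$ is invariant under $P$. Indeed, let $\xi\in B_k$. If $\rho>a_k$, the last chain moves to $Y$ regardless of $\xi$. If $\rho\le a_k$, it remains in $B_k$, since $w(Y)\le\rho$. Let $P_k$ be the operator induced on $F_{k-1}/F_k$. Then

$$\operatorname{spr}p(P)\le\max\{\operatorname{spr}p(A_\infty),\operatorname{spr}p(P_1),\dots,\operatorname{spr}p(P_r)\}.\tag{6}$$

On the space of functions vanishing for $\xi\notin C_k$, define $Df(\cdot,\xi)=A_{w(\xi)}f(\cdot,\xi)$, and for $\xi\in C_k$ put

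$$E_1f(x,\xi)=E_x\big(I(w(\xi)<\rho\le a_1)f(X',Y)\big),$$

$$E_kf(x,\xi)=-E_x\big(I(0<\rho\le w(\xi))f(X',Y)\big),\qquad k\ge2.$$

Let $J$ map such a function to its class in $F_{k-1}/F_k$. Then $J$ is a surjective contraction, and

$$P_kJ=J(D+E_k).\tag{7}$$

For $k=1$ this holds because the part of (5) with $\rho>a_1$ does not depend on $\xi\in C_1$. For $k\ge2$, (5) equals $E_x(I(\rho>0)f(X',Y))$ on $B_{k-1}$, and subtracting this function of $x$ leaves $(D+E_k)f$ on $C_k$.

We next show that the $E_k$ can be made small. In stationarity, lemma 1 shows that $X'$ is independent of $(Y,\rho)$, and that for $v>0$

$$\Pr(Y\in dy,\rho\in dv)=\pi(dy)I(w(y)<v)\gamma(v)\,dv,\qquad\gamma(v)=v^{-2}G'\Big(\int h(w,v)\,dq\Big).$$

Here $\gamma(v)\le v^{-2}EN$. Jensen's inequality gives

$$\|E_1\|^2\le\int_0^{a_1}\pi(w<v)\gamma(v)\,dv,\qquad\|E_k\|^2\le\Big(\frac1{a_{k-1}}-\frac1{a_k}\Big)EN\quad(k\ge2).\tag{8}$$

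The first integrand is the density of $\rho$ on $(0,\infty)$, and it vanishes for $v\le w_*$. Hence all the norms are as small as we wish if $a_1$ is close to $w_*$ and the numbers $1/a_k$ are closely spaced.

Let $M$ exceed the supremum in the lemma. Each $u\in\mathcal W_L^+$ has an exponent $m_u$ with $\|p(A_u)^{m_u}\|<M^{m_u}$, and this inequality persists in a neighbourhood of $u$. Cover $\mathcal W_L^+$ by finitely many such neighbourhoods, and let $m$ be the product of their exponents. Then, whatever the partition,

$$\|p(D)^m\|\le\max_{u\in\mathcal W_L^+}\|p(A_u)^m\|<M^m.$$

Since $\|D\|\le1$, a sufficiently fine partition gives $\|p(D+E_k)^m\|\le M^m$ for all $k$. By (7) and the open mapping theorem, $\operatorname{spr}p(P_k)\le M$. Now (6) gives the upper bound. The last assertion follows in the same way with $p(z)=z$, since $D$ involves only $u\in\mathcal W_L$.

For the lower bound, the case $u=\infty$ is clear, because $A_\infty$ is a restriction of $P$. Let $u\in\mathcal W_L$. Choose a partition with a cell $C_k$ of positive $\pi$-measure on which $w$ is almost everywhere close to $u$, and for which $\|E_k\|$ is small. If $u=w_*$, this is the first cell. Since $\pi$ is atomless, there is a unit vector $\psi\in L^2(\pi)$ supported on $C_k$ with mean zero. For every $\phi\in\mathcal H$ the function $\phi\otimes\psi$ is orthogonal to $F_k$, so $J$ preserves its norm. For $\|\phi\|=1$ and fixed $m$, (7) gives

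$$\|p(P)^m\|\ge\|Jp(D+E_k)^m(\phi\otimes\psi)\|=\|p(A_u)^m\phi\|+o(1)$$

as the cell shrinks. Thus $\|p(P)^m\|\ge\|p(A_u)^m\|$ for all $m$. ∎

It remains to identify the spectrum of $A_u$. Exchanges neither create nor destroy points, so weighting the outgoing pool is equivalent to weighting the incoming one.

**Lemma 5** *Suppose that the spectrum is $G(\Lambda)$ for every system of $L-1$ chains. Then for measurable $g:\Omega\to[0,1]$ the spectrum of $A[g]$ is*

$$\Sigma(g)=\Big\{G\Big(\int g\prod_{i<L}h(w_i,u_i)\,dq\Big):u_i\in\mathcal W_i^+\Big\}.$$

Proof: Assume first that $\inf g>0$, and put $c=\int g\,dq$. If $R_0$ is the fresh pool, then $\bar g(R)\bar g(X')=\bar g(R_0)\bar g(x)$. Consequently

$$A[g]f=G(c)\,\bar g\,\tilde P(f/\bar g).\tag{9}$$

Here $\tilde P$ is the kernel of $L-1$ chains with proposal distribution $gq/c$, pool size generating function $G(cz)/G(c)$, and targets proportional to $g\pi_i$. The new weights are constant multiples of the old ones, so the exchange rule is unchanged. The new targets are equivalent to the old ones, with densities bounded above and away from zero. Hence the supports $\mathcal W_i$ are merely rescaled, and (9) is a bounded similarity. The hypothesis, applied to $\tilde P$, gives $\Sigma(g)$.

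In general, put $g_z=g+z(1-g)$ for complex $|z|<1$. The map $z\mapsto A[g_z]$ is holomorphic, since restricting to $N\le m$ gives polynomials that converge uniformly in norm. We use two facts from potential theory (Ransford (1995), sections 6.4 and 3.8). First, the spectral radius of a holomorphic operator valued function is subharmonic; this is Vesentini's theorem. Second, the value at $0$ of a subharmonic function equals its upper limit as $z\downarrow0$ along the real axis. For $0<z<1$ the first case applies to $g_z$, and so

$$\operatorname{spr}p(A[g])=\limsup_{z\downarrow0}\max_{\Sigma(g_z)}|p|=\max_{\Sigma(g)}|p|.$$

Lemma 3 completes the proof. ∎

**Theorem 1** *For atomless $q$, the spectrum of $P$ on $L^2(\Pi)$ is $G(\Lambda)$. If $w^*<\infty$, the spectral radius of $P$ on the functions of mean zero is $G(1-1/w^*)$.*

Proof: For $L=0$ the operator is the scalar $1$, and $\Lambda=\{1\}$. If the first assertion holds for $L-1$ chains, lemmas 4 and 5 give $\operatorname{spr}p(P)=\max_{G(\Lambda)}|p|$ for every $p$, and lemma 3 applies.

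Let $w^*<\infty$. By lemma 5, for $u\in\mathcal W_L$,

$$\operatorname{spr}A_u=G\Big(\int h(w_L,u)\,dq\Big)\le G(1-1/w_L^*).$$

The last part of lemma 4 and induction bound the spectral radius modulo constants by $G(1-1/w^*)$. This number belongs to $G(\Lambda)$ and is less than $1$, so the bound is attained. ∎

For example, let $N=1$ and let $\pi_i$ be $q$ conditioned on a set $S_i$. The spectrum then consists of the numbers $1-q(\bigcup_{i\in\mathcal I}S_i)$, where $\mathcal I\subseteq\{1,\dots,L\}$. For any bounded weights, the geometric rate with $N=1$ is that of the slowest chain run alone, although one proposal now serves all the chains.

## 4 The number of proposals needed by any algorithm

From now on $w^*<\infty$. We take versions of the weights such that $w_i\le w^*$ and $\sum_iw_i\le W$ everywhere. Total variation distance is normalized to lie in $[0,1]$. For a kernel $S$ put

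$$d(S)=\sup_x\|S(x,\cdot)-\Pi\|_{TV},\qquad\beta(S)=\int\|S(x,\cdot)-\Pi\|_{TV}\,\Pi(dx).$$

Thus $\beta(S)$ is the distance between the law of two successive stationary states and $\Pi\otimes\Pi$.

We say that $S$ *selects among $n$ proposals* if it makes independent draws from $q$ up to a stopping time of mean at most $n$, and takes each new coordinate from these draws or from the old coordinates. It may use complete knowledge of the targets.

**Proposition 1** *Let $S$ leave $\Pi$ invariant and select among $n$ proposals. Then*

- (i) $d(S)\ge1-n/W$,
- (ii) $\beta(S)\ge1-n/L$,
- (iii) $\beta(S)\ge\frac12(1-n/W')_+^2$ *whenever $W'>0$ and $\sum_i\pi_i(\sum_jw_j\ge W')\ge1$.*

Proof: Start from $\Pi$. For $A\subseteq\Omega$, let $N_A$ be the number of old coordinates in $A$, and put $m=EN_A=\int_A\sum_iw_i\,dq$. The new coordinates are almost surely distinct, and on average $m$ of them lie in $A$. By Wald's identity, on average at most $nq(A)$ draws lie in $A$. If $\mathcal E$ is the event that some old coordinate is kept, it follows that

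$$E(N_AI_{\mathcal E})\ge m-nq(A).\tag{10}$$

Since $q$ is atomless, $\Pr_x(\mathcal E)\le\|S(x,\cdot)-\Pi\|_{TV}$. The left side of (10) is therefore at most $m\,d(S)$. Take $A=\{\sum_iw_i\ge W'\}$, so that $m\ge W'q(A)$, and let $W'\uparrow W$. This gives (i). The choice $A=\Omega$ gives (ii). For (iii), apply the Cauchy-Schwarz inequality to (10), using $EN_A^2\le m^2+m\le2m^2$. ∎

## 5 The case of a stationary start

Let $N$ be Poisson with mean $b$, so that a fresh pool is a Poisson process with intensity $bq$. Choose a uniformly random permutation $\sigma$, independent of the initial state, and let the chains act in the order $\sigma(1),\dots,\sigma(L)$ in every iteration. Denote the kernel by $P_\sigma$. We run $t$ iterations, which use $n=bt$ proposals on average. For given $0<\varepsilon\le1/2$ and $0<\eta\le1$ we assume

$$n\ge W,\qquad b\ge2000\,\eta^{-2}w^*\log(n/\varepsilon),\qquad t\ge1000\,\eta^{-2}\log(n/\varepsilon).\tag{11}$$

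The numerical constants have not been optimized. Put $\theta=\eta/10$, $a=n/\varepsilon$, $K=10\log a$ and $\delta=e^{-K}=a^{-10}$. Then

$$b\ge2w^*K/\theta^2,\qquad t\ge K/\theta^2,\qquad\max(L,b,t,K,10^5)\le n.\tag{12}$$

Let $r_\ell=L-\ell+1$, and define

$$m_\ell=\min\Big\{w^*,\ (1+\theta)\frac WL+\frac{2w^*K}{\theta r_\ell}\Big\},\qquad\Gamma_\ell=\Big\{y:\frac1{r_\ell}\sum_{j\ge\ell}w_{\sigma(j)}(y)\le m_\ell\Big\}.$$

The set $\Gamma_\ell$ is determined by $\sigma(1),\dots,\sigma(\ell-1)$.

**Lemma 6** *For each fixed $y$, $\Pr(y\notin\Gamma_\ell)\le\delta$. Moreover, $\sum_\ell m_\ell\le(1+\theta)W+\theta^3n$.*

Proof: The variable $Z=\sum_{j\ge\ell}w_{\sigma(j)}(y)/w^*$ is the sum of a sample without replacement from numbers in $[0,1]$. Its mean is at most $\mu=r_\ell W/(Lw^*)$. Its exponential moments are at most those for sampling with replacement (Hoeffding (1963), theorem 4). Hence

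$$Ee^{\theta Z/2}\le\exp\{\mu(e^{\theta/2}-1)\}\le\exp\{\mu(1+\theta)\theta/2\},$$

and Markov's inequality gives the first claim. The second follows from $\sum_\ell1/r_\ell\le1+\log L\le K$ and $n\ge2w^*K^2/\theta^4$. ∎

We shall follow the information about the initial state as it moves along the series. Write $\mathrm I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. Let $O$ take finitely many values, and let $\xi_1,\dots,\xi_m$ be independent given $V$. If each index belongs to at most $\kappa$ of the index sets $A_1,\dots,A_r$, then

$$\sum_j\mathrm I(O;\xi_{A_j}\mid V)\le\kappa\,\mathrm I(O;\xi_1,\dots,\xi_m\mid V).\tag{13}$$

This is a standard form of Shearer's inequality (Chung et al. (1986)). To verify it, expand each term by the chain rule. By independence, the contribution of $\xi_i$ can only increase if we condition on all of $\xi_1,\dots,\xi_{i-1}$.

**Lemma 7** *Let $R$ be a Poisson process of finite intensity, independent of $V$, and let $O$ take finitely many values. Let $g_1,\dots,g_r:\Omega\to[0,1]$ satisfy $\sum_jg_j\le\kappa$. Given $(O,V,R)$, form $T_j$ by keeping each $y\in R$ independently with probability $g_j(y)$. Then*

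$$\sum_j\mathrm I(O;T_j\mid V)\le\kappa\,\mathrm I(O;R\mid V).$$

Proof: Give each point of $R$ an independent uniform position on a circle of length $1$. The result is a Poisson process, independent of $V$, carrying the same information about $O$ as $R$ does. For each $y$, lay arcs of lengths $g_1(y),\dots,g_r(y)$ end to end around the circle. Let $D_j$ be the set of pairs $(y,\alpha)$ with $\alpha$ in the $j$th arc. The points falling in $D_j$ realize $T_j$, and no pair belongs to more than $\lceil\kappa\rceil$ of the $D_j$.

The restrictions of the process to the cells of the partition generated by the $D_j$ are independent. Hence (13) gives the claim with $\lceil\kappa\rceil$ in place of $\kappa$. Now repeat each $g_j$ in the list $m$ times, divide by $m$, and let $m\to\infty$. ∎

Let $X(s)$ be the state after $s$ iterations, with $X(0)\sim\Pi$. Let $O$ be a function of $X(0)$ taking at most $\exp(n^3)$ values, and put

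$$H_\ell(s)=\mathrm I\big(O;X_{\sigma(1)}(s),\dots,X_{\sigma(\ell)}(s)\mid\sigma\big),\qquad H_0(s)=0.$$

**Lemma 8** *Put $c_\ell=m_\ell/((1-\theta)b)$ and $\delta'=2\sqrt{2n\delta}+2n^4\delta$. For $\ell,s\ge1$,*

$$H_\ell(s)\le(1-c_\ell)H_{\ell-1}(s)+c_\ell H_{\ell-1}(s-1)+\delta'.$$

Proof: Let $V$ be the state of the first $\ell-1$ chains after iteration $s$, and let $R$ be the pool they pass on in that iteration. The pair $(V,R)$ is obtained from the previous state of these chains and fresh randomness. By the chain rule and the data processing inequality,

$$\mathrm I(O;R\mid V,\sigma)\le H_{\ell-1}(s-1)-H_{\ell-1}(s).\tag{14}$$

Put $j=\sigma(\ell)$, and let $T$ consist of the points of $R\cap\Gamma_\ell$ marked by chain $j$. Condition on $\sigma(1),\dots,\sigma(\ell-1)$. Then $(O,V,R)$ is independent of the rest of $\sigma$, and $j$ is uniform on the $r_\ell$ remaining indices. By lemma 1, $R$ is Poisson and independent of $V$. Lemma 7 with $g_j=I_{\Gamma_\ell}w_j/w^*$ gives

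$$\mathrm I(O;T\mid V,\sigma)\le(m_\ell/w^*)\,\mathrm I(O;R\mid V,\sigma).\tag{15}$$

Let $k=|T|$ and $k_0=(1-\theta)b/w^*$. If $k\ge k_0$, let $Y$ be the point of $T$ with the largest priority, which is a uniform choice from $T$. Otherwise let $Y$ be a fresh draw from $\pi_j(\cdot\mid\Gamma_\ell)$, or a fixed point if $\pi_j(\Gamma_\ell)=0$.

Given $(V,\sigma,k)$, the points of $T$ in random order are independent with law $\pi_j(\cdot\mid\Gamma_\ell)$, and each carries the same amount of information about $O$. In particular, $Y$ is independent of $k$ given $(V,\sigma)$. This fact and (13) with $\kappa=1$ give

$$\mathrm I(O;Y\mid V,\sigma)\le\mathrm I(O;Y\mid V,\sigma,k)\le k_0^{-1}\mathrm I(O;T\mid V,\sigma,k)\le k_0^{-1}\mathrm I(O;T\mid V,\sigma).\tag{16}$$

Let $\mathcal E$ be the event that $R$ has a point outside $\Gamma_\ell$ or has fewer than $k_0$ marked points. Outside $\mathcal E$ we have $X_j(s)=Y$. The number of marked points is Poisson with mean $b/w^*$, so lemma 6 and (12) give

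$$\Pr(\mathcal E)\le b\delta+\exp\{-\theta^2b/(2w^*)\}\le2n\delta.$$

The indicator of $\mathcal E$ has entropy at most $2\Pr(\mathcal E)^{1/2}$. Conditioning on this indicator, we obtain

$$\mathrm I(O;X_j(s)\mid Y,V,\sigma)\le2\Pr(\mathcal E)^{1/2}+n^3\Pr(\mathcal E)\le\delta'.$$

Hence $H_\ell(s)-H_{\ell-1}(s)=\mathrm I(O;X_j(s)\mid V,\sigma)\le\mathrm I(O;Y\mid V,\sigma)+\delta'$. Combine this with (14), (15) and (16). ∎

**Theorem 2** *Let the weights be bounded, the pools Poisson and the order random. If (11) holds and $n\ge(1+\eta)W$, then $E_\sigma\beta(P_\sigma^t)\le\varepsilon$.*

Proof: By (12), $c_\ell\le1$. Let $Z_\ell$ be a sum of independent Bernoulli variables with parameters $c_1,\dots,c_\ell$. Since $H_\ell(0)\le n^3$, lemma 8 and induction on $\ell$ give

$$H_\ell(s)\le n^3\Pr(Z_\ell\ge s)+\ell\delta'.$$

By lemma 6 and $\theta\le1/10$,

$$EZ_L\le\frac t{1-\theta}\Big(\frac{1+\theta}{1+10\theta}+\theta^3\Big)\le(1-2\theta)t.$$

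Therefore $\Pr(Z_L\ge t)\le\exp\{(e^\theta-1)EZ_L-\theta t\}\le e^{-\theta^2t}\le\delta$, and $H_L(t)\le n^3\delta+n\delta'\le a^{-3}$. Given $\sigma$, the law of $X(t)$ is $\Pi$. Pinsker's inequality thus gives

$$\tau:=E\|\Pr(X(t)\in\cdot\mid O,\sigma)-\Pi\|_{TV}\le1/a.\tag{17}$$

We now choose $O$ so that it can stand in for $X(0)$. Put $M=\lceil a^4\rceil$, and divide $\Omega$ into $M$ cells of equal $q$-measure. For each $i$, let $O$ record the cell containing $X_i(0)$ and the integers $\lfloor Mw_j(X_i(0))/w^*\rfloor$, $j=1,\dots,L$. The logarithm of the number of values is at most $L(L+1)\log(M+1)\le n^3$, as required.

If an initial point is still held at time $t$, some coordinate of $X(t)$ lies in one of the recorded cells. For $L$ fixed cells this event has $\Pi$-probability at most $LW/M$. By (17), an initial point is still held with probability at most $\tau+LW/M$.

Let $X^\circ(0)$ be a conditionally independent copy of $X(0)$ given $O$. Run the algorithm from both states with the same $\sigma$ and the same fresh pools, giving $X_i(0)$ and $X_i^\circ(0)$ a common label. Suppose that the labels are arranged alike in the two runs before an exchange. The marking probabilities differ only for the $L$ initial labels, and for these by at most $1/M$. By lemma 2, we can make both runs choose the same label unless their marks differ or no point is marked. Over all $Lt$ exchanges this fails with probability at most $Lt(L/M+e^{-b/w^*})$.

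If it never fails, and no initial point is held at time $t$, then $X(t)=X^\circ(t)$. The coupling inequality, convexity of total variation and (17) now yield

$$E_\sigma\beta(P_\sigma^t)\le2\tau+LW/M+Lt(L/M+\delta)\le5/a\le\varepsilon.\qquad∎$$

If $W\to\infty$ and $w^*\log^2W=o(W)$, then (11) can be met with $n=(1+\eta)W$ while $\eta$ and $\varepsilon$ tend slowly to zero. By proposition 1 (iii), the leading constant $1$ is best possible whenever a set on which $\sum_iw_i\ge(1-o(1))W$ contains at least one coordinate on average. For a given budget $n$, one may take the smallest $t$ allowed by (11) and put $b=n/t$. This choice uses no information about the weights.

## 6 The case of an arbitrary start

From an arbitrary start the pools need not be Poisson, and may lack the points that a chain needs. We compare the run with a stationary one and count disagreements, in the spirit of Bubley and Dyer (1997). Only the stationary pools have to be controlled.

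**Theorem 3** *Let the weights be bounded, the pools Poisson and the order random. If (11) holds with $\eta=1/10$ and $n\ge6W$, then for every $x\in\Omega^L$*

$$E_\sigma\|P_\sigma^t(x,\cdot)-\Pi\|_{TV}\le\varepsilon.$$

Proof: Here $\theta=1/100$. Run one copy from $x$ and one from $\Pi$, with the same $\sigma$ and the same fresh pools. Regard all points as labelled, with distinct labels for the $2L$ initial points. In each exchange, use the same uniform variable for the same label in both runs.

Call the exchange of chain $\sigma(\ell)$ in iteration $s$ stage $(\ell,s)$. Let $R$ and $\tilde R$ be the pools entering it, where $\tilde R$ belongs to the stationary run, and let $\Delta$ be their symmetric difference. Call the stage *faulty* if

- (a) some point of $\Delta$ lies outside $\Gamma_\ell$, or
- (b) $\sum_{y\in\tilde R}w_{\sigma(\ell)}(y)<(1-\theta)b$, or
- (c) no point of $\tilde R$ is marked.

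The initial and fresh points are independent of $\sigma$, and their expected number is $2L+n\le3n$. By lemma 6, (a) occurs at some stage with probability at most $3nL\delta$. Given $\sigma$, the pool $\tilde R$ is Poisson. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $\int w_i^2\,dq\le w^*$ in its Laplace transform, we find that (b) has probability at most $\exp\{-\theta^2b/(2w^*)\}\le\delta$. Event (c) also has probability at most $\delta$. So some stage is faulty with probability at most $5n^2\delta$.

Consider a stage that is not faulty. The stationary chain moves to a marked point $\tilde y$. Suppose that the other chain ends at $y\ne\tilde y$. Then either $\tilde y\notin R$, or $y\in R$ has higher priority than $\tilde y$ and hence $y\notin\tilde R$. In both cases one of the two chosen points, say $e$, lies in $\Delta$ and outranks every point of $\tilde R\setminus\{e\}$.

Removing $e$ from its pool cancels one disagreement between the pools, while the other chosen point creates at most one. If $y=\tilde y$, the chosen points create none. The points previously held create at most two disagreements, and none if they were equal. Thus a stage that is not faulty increases $|\Delta|$ by at most $2$, and does not increase it if the two chains agreed beforehand.

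Condition on $\sigma$ and on everything preceding the stage, and suppose that (b) does not hold. Write $w=w_{\sigma(\ell)}$. As in (3), a given $e\in\Delta$ outranks $\tilde R\setminus\{e\}$ with probability at most

$$w(e)\int_0^\infty\prod_{y\in\tilde R\setminus\{e\}}e^{-vw(y)}\,dv\le\frac{w(e)}{(1-\theta)b-w^*}\le\frac{w(e)}{(1-2\theta)b}.\tag{18}$$

Let $p(\ell,s)$ be the probability that the two copies of chain $\sigma(\ell)$ disagree after iteration $s$, and that no stage $(i,s')$ with $i\le\ell$, $s'\le s$ is faulty. Put $p(\ell,0)=1$. Let $\mathcal F$ be the event that no stage with $i<\ell$, $s'\le s$ is faulty. Given the initial points, the first $\ell-1$ indices and the history of those chains, the index $\sigma(\ell)$ is uniform on the remaining indices. This information determines $\mathcal F$, $\Delta$ and $\Gamma_\ell$. For $e\in\Delta\cap\Gamma_\ell$, the conditional mean of $w_{\sigma(\ell)}(e)$ is therefore at most $m_\ell$. With $c_\ell'=m_\ell/((1-2\theta)b)$, (18) gives

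$$p(\ell,s)\le c_\ell'E(|\Delta|I_{\mathcal F})\le2c_\ell'\sum_{i<\ell}p(i,s-1).$$

Put $c=\sum_\ell c_\ell'$. Iterating over $s$, we obtain

$$\sum_\ell p(\ell,t)\le2^t\sum_{\ell_0<\ell_1<\dots<\ell_t}c'_{\ell_1}\cdots c'_{\ell_t}\le L\frac{(2c)^t}{t!}.$$

By lemma 6, $c/t\le(1.01/6+10^{-6})/0.98<0.172$. Since $t!\ge t^t\exp(-t)$, the last display is at most $L(0.94)^t\le n\delta$. The two runs therefore differ at time $t$ with probability at most $5n^2\delta+n\delta\le\varepsilon$. ∎

We finish with the Bayesian example of the introduction.

**Corollary 1** *Let $\Omega$ be a compact metric space and $q$ an atomless prior of full support. Let the likelihood $f(z\mid y)$ be continuous in $y$. Let $z_1,z_2,\dots$ be independent with the marginal density $f(z)=\int f(z\mid y)\,q(dy)$, and let $\pi_i$ be the posterior given $z_i$. Suppose that $E\big((w_1^*)^{1+\alpha}\big)<\infty$ for some $\alpha>0$. Use $t=\lceil\log^2L\rceil$ iterations, Poisson pools of mean $n/t$ and a random order. For almost every data sequence and every fixed $0<\eta<1$, as $L\to\infty$,*

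- (i) *if $n=(1+\eta)L$, then $E_\sigma\beta(P_\sigma^t)\to0$;*
- (ii) *if $n=7L$, then $\sup_xE_\sigma\|P_\sigma^t(x,\cdot)-\Pi\|_{TV}\to0$;*
- (iii) *every invariant kernel $S$ selecting among $(1-\eta)L$ proposals has $\beta(S)\ge\eta$.*

Proof: Here $w_i(y)=f(z_i\mid y)/f(z_i)$, so $Ew_i(y)\le1$ for every $y$. The strong law of large numbers in $C(\Omega)$, together with $W\ge L$, gives $W/L\to1$ almost surely. The moment condition and the Borel-Cantelli lemma give $w^*=O(L^{1/(1+\alpha)})$ almost surely. Take $\varepsilon=1/L$. For large $L$, theorem 2 applies in (i) with $\eta/2$ in place of $\eta$, and theorem 3 applies in (ii). Part (iii) is proposition 1 (ii). ∎

In this setting, separate rejection samplers use asymptotically $Ew_1^*$ prior draws per posterior draw, a number that can be arbitrarily large when the data are informative. The stationary series uses asymptotically one. We do not know whether the constant $6$ in theorem 3 can be lowered to $1+o(1)$, which would match proposition 1 (i) exactly.
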